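# Recovering the minimum normal mean from the tree-order maximum likelihood estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control is compared with $s$ treatments under the tree order $\mu_0\le\mu_i$. The observations are normal with known variance $\sigma^2$, with $n_0$ taken on the control and $n$ on each treatment. The maximum likelihood estimator (MLE) of $\mu_0$ can be inconsistent as $s\to\infty$, and bias corrections computed from the fitted mean vector have been proposed. We determine what the best such correction can achieve, uniformly over the tree-order cone. Some function of the MLE vector is uniformly consistent for $\mu_0$ if and only if $n_0\to\infty$ and $\log s=o(n\log^4 n_0)$. When $n_0/(sn)$ is bounded away from zero, we find the minimax mean absolute error of such functions up to constants. For paired data it is $\sigma s^{-1/4}/\log s$. Functions of the Cohen–Sackrowitz vector have the same minimax rate in this range, but one of them is uniformly consistent whenever $n_0\to\infty$.

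## 1. Introduction

Let $\bar X_0\sim N(\mu_0,\sigma^2/n_0)$ and $\bar X_i\sim N(\mu_i,\sigma^2/n)$, $i=1,\dots,s$, be independent sample means. Here $\sigma$ is known, the positive integers $n_0,n$ may depend on $s$, and
$$\mu=(\mu_0,\dots,\mu_s)\in\mathcal C_s=\{\mu:\mu_0\le\mu_i,\ i=1,\dots,s\}.$$
The MLE $\hat\mu$ is given by
$$\hat\mu_0=\min_{I\subseteq\{1,\dots,s\}}\frac{n_0\bar X_0+n\sum_{i\in I}\bar X_i}{n_0+n|I|},\qquad \hat\mu_i=\max(\hat\mu_0,\bar X_i).\tag{1.1}$$

Lee (1988) showed that the bias of $\hat\mu_0$ can diverge as $s\to\infty$. Cohen and Sackrowitz (2002) proposed an alternative estimator (CSE). Chaudhuri and Perlman ([CP] (2005, 2007)) gave conditions under which $\hat\mu_0$ is bounded or consistent. For example, it is consistent if $n_0\to\infty$ and $\log s=o(n)$.

When the data accrue in pairs, so that $n_0=s$ and $n=1$, both estimators can be inconsistent. [CP] subtract an estimate of the bias, obtained by simulating from fitted means. In their experiments with paired data this reduces the bias from about $-0.28\sigma$ to between $-0.06\sigma$ and $-0.09\sigma$.

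This raises the question whether any correction removes the error. Call $T$ a *corrected MLE* if it is a measurable, possibly randomized, function of the vector $\hat\mu$. It may depend on $s,n_0,n,\sigma$. This class contains the parametric bootstrap correction at $\hat\mu$ and all of its iterates. It is also everything available to someone who is given only the fitted means. Call $T$ *uniformly consistent* if $\sup_{\mu\in\mathcal C_s}\Pr_\mu[|T-\mu_0|>\epsilon]\to0$ for every $\epsilon>0$.

The mean $\bar X_0$ is consistent whenever $n_0\to\infty$, but it cannot be computed from $\hat\mu$. The difference $\bar X_0-\hat\mu_0$ is determined by the treatment means below $\hat\mu_0$, and these are the ones that (1.1) discards. A correction must therefore extrapolate from the treatment means above $\hat\mu_0$.

In Section 3 we show that a uniformly consistent corrected MLE exists if and only if
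$$n_0\to\infty\qquad\text{and}\qquad \frac{\log s}{n(\log n_0)^4}\to0.\tag{1.2}$$
In Section 4 we show that, if $n_0\ge\rho sn$ for a fixed $\rho>0$, then
$$\inf_T\sup_{\mu\in\mathcal C_s}E_\mu|T-\mu_0|\ \asymp\ \frac{\sigma}{\sqrt{n_0}}+\frac{\sigma\sqrt n\,s^{3/4}}{n_0\log s},\tag{1.3}$$
where $T$ ranges over corrected MLEs. For paired data the inconsistency can thus be removed, but the best uniform rate is $s^{-1/4}/\log s$. Section 5 treats the CSE, and the correction of [CP] that uses the differences $(\bar X_i-\bar X_0)^+$.

The question does not seem to have been studied before, but several of the tools are familiar. Section 3 pairs polynomial approximation with moment matching, as in Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2019). Section 4 uses the classical Wiener–Hopf factorization. It is guided by the duality between linear estimators and two-point bounds in Polyanskiy and Wu (2019), who used complex analysis to find rates for "unseen species" problems up to logarithmic factors. Tai and Aragam (2023) study finite normal mixtures observed on a fixed window. In our problem the number of means grows, the means are unbounded, and the censoring point depends on the data.

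## 2. Corrected MLEs

In all proofs we measure data and parameters in units of $\sigma/\sqrt n$. Thus
$$X_0\sim N(\mu_0,1/N),\qquad X_i\sim N(\mu_i,1),\qquad N=n_0/n,$$
and consistency means an error of $o_p(\sqrt n)$. All $O_p$ and $o_p$ statements are uniform over $\mathcal C_s$. The letters $c,C$ denote positive constants, $Z$ is standard normal, and $x^-=\max(-x,0)$. Put
$$\Psi(\theta)=E(\theta+Z)^-,\qquad R(u)=\sum_{i=1}^s(u-X_i)^+,\qquad t=\hat\mu_0 .$$

By (1.1), $u\le t$ if and only if $N(u-X_0)+R(u)\le0$. Hence $t$ is the unique solution of
$$X_0=t+R(t)/N.\tag{2.1}$$
If $g$ is constant on $(-\infty,0]$, then $g(\hat\mu_i-t)=g(X_i-t)$. So we obtain a corrected MLE
$$T_g=\hat\mu_0+\frac1N\sum_{i=1}^s g(\hat\mu_i-\hat\mu_0)=X_0+\frac1N\Big\{\sum_{i=1}^s g(X_i-t)-R(t)\Big\}.\tag{2.2}$$

For lower bounds, first compare the parameters $(0,\dots,0)$ and $(-y,0,\dots,0)$. This shows that every estimator satisfies
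$$\sup_\mu\Pr_\mu[|T-\mu_0|\ge y/2]\ge\Phi(-y\sqrt N/2),\qquad y>0.\tag{2.3}$$
The next bound is specific to corrected MLEs. It replaces the random censoring point $t$ by $0$.

**Lemma 2.1.** *Let $H_0,H_1$ be distributions on $[b,\infty)$, $b>0$. For $Y\sim H_j*N(0,1)$, let $Q_j$ be the law of $Y^+$, and set*
$$c_j=\frac sN EY^-,\qquad \tau_j^2=\frac1N+\frac{s}{N^2}E(Y^-)^2,\qquad\delta=|c_1-c_0|.$$
*If $c_0,c_1\le b/2$ and $\delta>0$, then every corrected MLE satisfies*
$$\sup_\mu\Pr_\mu[|T-\mu_0|\ge\delta/4]\ge\frac12\Big\{1-\sqrt{s\chi^2(Q_1\|Q_0)}-\frac{2(\tau_0+\tau_1)}\delta\Big\}.$$

*Proof.* Under prior $j$, draw $\mu_1,\dots,\mu_s$ independently from $H_j$. Set $\mu_0=c_j+U$, where $U$ is independent of these and uniform on $[0,\delta/2]$. Then $\mu\in\mathcal C_s$.

Let $X^+=(X_1^+,\dots,X_s^+)$ and $W=X_0-R(0)/N$. Then $W=U+e$, where $(e,X^+)$ is independent of $U$ and $Ee^2\le\tau_j^2$. Conditioning on $(e,X^+)$ shows that $(W,X^+)$ and $(U,X^+)$ are within $2\tau_j/\delta$ in total variation.

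Let $M$ be the map (1.1). For $u\ge0$ we have $(u-x)^+=x^-+(u-x^+)^+$. Hence (2.1) gives $\hat\mu=M(W,X^+)$ on $\{W\ge0\}$. Since $U\ge0$, every measurable set $G$ satisfies
$$\Pr[\hat\mu\in G]\ge\Pr[W\ge0,\ M(W,X^+)\in G]\ge\Pr[M(U,X^+)\in G]-2\tau_j/\delta.$$
By Pinsker's inequality, the laws of $(U,X^+)$ under the two priors are within $\sqrt{s\chi^2(Q_1\|Q_0)}$. Finally, the two ranges of $\mu_0$ are $\delta/2$ apart, so an error below $\delta/4$ identifies the prior. $\square$

## 3. Consistency of corrected MLEs

The correction in this section is a weighted count of the fitted means in $k$ short intervals just above $\hat\mu_0$.

**Lemma 3.1.** *Let $k\ge2$ be an integer, $A\ge k$ and $d=A/k^2$. Put $\ell(x)=\min(x^-,1/d)$ and $\Psi_d(\theta)=E\ell(\theta+Z)$. There is a left-continuous $g$, vanishing outside $(0,k/A]$ and of total variation at most $C^k/d$, such that*
$$|Eg(\theta+Z)-\Psi_d(\theta)|\le C\,\Psi_d(\theta)\frac d{d+\theta^+},\qquad -d\le\theta\le A.\tag{3.1}$$
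*The constant $C$ is absolute.*

*Proof.* Let
$$m(\theta)=\Psi(\theta)/\phi(\theta)=\int_0^\infty ye^{-\theta y-y^2/2}\,dy .$$
This function is decreasing. For $\theta>0$, a change of variable shows that $\theta^2m(\theta)$ is increasing and at most $1$. Integration by parts gives $|m'|\le2m/\theta$ and $|m''|\le6m/\theta^2$. Since $ye^{-dy}\le\min(y,1/d)\le y$ for $y\ge0$,
$$\phi(\theta)m(\theta+d)\le\Psi_d(\theta)\le\phi(\theta)m(\theta).\tag{3.2}$$

Put $p(\theta)=(e^{\theta/A}-1)/(\theta/A)$. Parametrize $[0,A]$ by $e^{\theta/A}=1+(e-1)\sin^2(v/2)$, $v\in\mathbb R$, and define
$$\psi(v)=\frac{m(\theta+d)}{p(\theta)},\qquad V(v)=\frac{d\,m(\theta+d)}{\theta+d}.$$
We have $|\theta'(v)|^2\le CA\theta$ and $|\theta''(v)|\le CA$, so $|\psi''|\le Ck^2V$. Also $\theta+d\asymp d\{1+k^2\sin^2(v/2)\}$. The two monotonicity properties of $m$ therefore give
$$V(v')\le CV(v)(1+k|v-v'|)^6 .$$

Fix an even real Schwartz function $\Lambda$ with integral $1$ whose Fourier transform is supported in $(-1,1)$. Then $\int\psi(v-y/k)\Lambda(y)\,dy$ is an even trigonometric polynomial of degree less than $k$. It therefore equals $\Pi(e^{\theta/A})$ for a polynomial $\Pi(\zeta)=\sum_{j<k}\pi_j\zeta^j$. Expand $\psi$ to second order, noting that the linear term integrates to zero. This gives
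$$|p(\theta)\Pi(e^{\theta/A})-m(\theta+d)|\le C\,m(\theta+d)\frac d{\theta+d},\qquad0\le\theta\le A.\tag{3.3}$$

In particular $|\Pi|\le Cm(d)$ on $[1,e]$. A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded at complex $z$ by $\max_\pm|z\pm\sqrt{z^2-1}|^k$. Hence $|\Pi|\le Cm(d)$ on $[1-k^{-2},1]$. By Cauchy's estimate on the unit circle, also $\sum|\pi_j|\le C^km(d)$.

Define $g(x)=A\pi_je^{x^2/2}$ on $(j/A,(j+1)/A]$ for $0\le j<k$, and $g=0$ elsewhere. Since $k/A\le1$, its variation is at most $C^kA/d^2=C^kk^2/d$, and the factor $k^2$ can be absorbed into $C^k$. Direct integration gives
$$Eg(\theta+Z)=\phi(\theta)p(\theta)\Pi(e^{\theta/A}).$$
For $\theta\ge0$, (3.1) follows from (3.2), (3.3) and $1-m(\theta+d)/m(\theta)\le2d/(\theta+d)$. For $-d\le\theta<0$ we have $|Eg(\theta+Z)|\le C\phi(\theta)m(d)\le C\Psi_d(\theta)$, by (3.2). $\square$

**Theorem 3.2.** *A uniformly consistent corrected MLE exists if and only if (1.2) holds.*

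*Proof of sufficiency.* Take
$$k=\lfloor\kappa\log n_0\rfloor,\qquad A=\sqrt{2\log s}+k\sqrt n,$$
where $\kappa>0$ is a small absolute constant, and take $g$ from Lemma 3.1. By (1.2), $d=o(\sqrt n)$. Also $s\Phi(1-A)\le1$ and $Nd^2\ge n_0/k^2$. We choose $\kappa$ so that each factor $C^k$ below is $o(\sqrt{Nd^2})$. It suffices to show that $T_g-X_0=O_p(d)$.

Define
$$R_d(u)=\sum_i\ell(X_i-u),\qquad F(u)=ER_d(u),\qquad S(u)=\sum_i(g-\ell)(X_i-u).$$
By (2.2),
$$N(T_g-X_0)=S(t)-\{R(t)-R_d(t)\}.\tag{3.4}$$

*(i) Location of $t$.* Since $F$ is positive, continuous and increasing, there is a unique $u_1<\mu_0+d$ with $F(u_1)=2N(\mu_0+d-u_1)$. Moreover
$$F(u)\le2N(\mu_0+d-u),\qquad u\le u_1.\tag{3.5}$$
If $t>u_1$, then (2.1) and $R\ge R_d$ imply that either $X_0-\mu_0>d/2$ or
$$F(u_1)-R_d(u_1)>\{F(u_1)+Nd\}/2 .$$
As $\operatorname{Var}R_d(u_1)\le F(u_1)/d$, Chebyshev's inequality gives $\Pr[t>u_1]\le5/(Nd^2)\to0$.

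*(ii) Mean of $S$.* Let $u\le u_1$. Apply (3.1) to the terms with $\mu_i-u\le A$. For the others, use the fact that $g-\ell$ vanishes on $(1,\infty)$. With (3.5) this gives
$$|ES(u)|\le\frac{CdF(u)}{d+(\mu_0-u)^+}+\frac{C^k}d\,s\Phi(1-A)\le CNd .$$

*(iii) Fluctuation of $S$.* Let $K(x)=\#\{i\ge1:X_i\le x\}$ and $x_1=u_1+k/A$. Symmetrize, and apply Doob's inequality conditionally on the $X_i$. This gives
$$E\sup_{x\le x_1}|K(x)-EK(x)|\le4\sqrt{EK(x_1)}.$$
Since $\phi(x)/\Phi(x)\le1+x^-$, for $\theta\le A$ we have
$$\Phi(k/A-\theta)\le e^{2k+2}\Phi(-1/A-\theta)\le e^{2k+2}A\Psi_d(\theta).$$
Hence $EK(x_1)\le1+e^{2k+2}AF(u_1)$.

If $\mu_0-u_1\le A$, then $F(u_1)\le4NA$. Otherwise $F(u_1)\le s\Phi(-A)/d\le Nd$. In both cases $EK(x_1)\le C^kNd^2$. Integration by parts against $g-\ell$ now yields
$$\sup_{u\le u_1}|S(u)-ES(u)|\le\frac{C^k}d\sup_{x\le x_1}|K(x)-EK(x)|=O_p(C^k\sqrt N)=o_p(Nd).$$

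*(iv) The truncation.* Note that $R(u)-R_d(u)=R(u-1/d)$, which increases with $u$. For $\theta>0$ we have $\Psi(\theta+1/d)\le e^{-\theta/d}\Psi(\theta)$ and $\Psi_d(\theta)=\Psi(\theta)-\Psi(\theta+1/d)$. Therefore $\Psi(\theta+1/d)\le d\,\Psi_d(\theta)/\theta$.

Put $u_2=\min(u_1,\mu_0-d)$. By (3.5),
$$ER(u_2-1/d)\le dF(u_2)/(\mu_0-u_2)\le4Nd .$$
On $\{t\le u_1\}$ there are two cases. If $t\le u_2$, then $R(t)-R_d(t)\le R(u_2-1/d)$. Otherwise $t>\mu_0-d$, and $R(t)=N(X_0-t)\le N(|X_0-\mu_0|+d)$. Thus $R(t)-R_d(t)=O_p(Nd)$.

By (i)–(iv), the right side of (3.4) is $O_p(Nd)$, as required.

*Proof of necessity.* Taking $y=\sqrt n$ in (2.3) shows that $n_0\to\infty$ is necessary. Suppose then that $n_0\to\infty$, but that $\log s\ge\kappa n(\log n_0)^4$ along a subsequence, for some $\kappa>0$. Set
$$k=\lceil\log n_0\rceil,\qquad b=\sqrt{\kappa n}/15,\qquad B=2bk^2,$$
and pass to a further subsequence on which $1/b$ converges. We construct $H_0,H_1$ for Lemma 2.1.

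Let
$$\theta_j=b\Big\{1+\frac{4k^2}{\pi^2}\sin^2\frac{j\pi}{2k}\Big\},\qquad0\le j\le k .$$
Let $\nu$ put mass $(-1)^j$ at $\theta_j$, with the two end masses halved. By the discrete orthogonality of cosines, $\nu$ annihilates polynomials of degree less than $k$.

Since $\theta_j\ge b(1+4j^2/\pi^2)$, the function $L(y)=\int e^{-\theta y/b}\nu(d\theta)$ is bounded in absolute value by $Ce^{-y}(1+y^{-1/2})$. By Gauss's product formula, for $y>0$,
$$L(y)\to\frac{e^{-y}}2\sum_{j\in\mathbb Z}(-1)^je^{-j^2y}=\frac{e^{-y}}2\prod_{j\ge1}\frac{1-e^{-jy}}{1+e^{-jy}}>0.$$
Choose $a$ so that $\int_0^\infty L(y)(1-ae^{-y})e^{-y^2/(2b^2)}dy=0$. By dominated convergence, $a$ has a limit in $(1,\infty)$, and
$$\int_0^\infty yL(y)(1-ae^{-y})e^{-y^2/(2b^2)}dy\to c_*>0.$$
To see that $c_*>0$, replace the factor $y$ by $y-\log a$, which has the sign of $1-ae^{-y}$.

Let $\nu_b$ be $\nu$ shifted to the right by $b$, and put $\nu'=\nu-a\nu_b$. This measure is supported in $[b,B]$ and also annihilates polynomials of degree less than $k$. For a small fixed $\eta\in(0,1)$ define
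$$\gamma=\eta Nb^3,\qquad w(d\theta)=\frac{\gamma\,\nu'(d\theta)}{\phi(\theta)},\qquad q(x)=(\phi*w)(x)=\gamma e^{-x^2/2}\int e^{\theta x}\nu'(d\theta).$$
The choice of $a$ gives
$$\int_{-\infty}^0q=0,\qquad\int\Psi\,dw=\int_{-\infty}^0|x|q(x)\,dx=\eta Nb\{c_*+o(1)\}.\tag{3.6}$$
For $x\ge0$, Taylor's theorem and $(Bx)^k/k!\le2^{-k}e^{2Bx}$ give
$$|q(x)|\le C\gamma k2^{-k}e^{3Bx-x^2/2}.\tag{3.7}$$

Now define $A>0$ by $s\phi(A)=\gamma$. Since $\log\gamma=o(n\log^4n_0)$, eventually $A\ge7B$. Also $|w|(\mathbb R)\le C\gamma k/\phi(B)=o(s)$. Let $H_1$ and $H_0$ be $w^+/s$ and $w^-/s$, each completed to a probability distribution by an atom at $A$.

Let $Q_A$ be the law of $(A+Z)^+$. Eventually $Q_0\ge Q_A/2$, and by (3.6),
$$s(Q_1-Q_0)=q(x)1_{\{x>0\}}dx-\Big(\int_0^\infty q\Big)Q_A .$$
Bounding a variance under $Q_A$ by a second moment, and using (3.7), we obtain
$$s\chi^2(Q_1\|Q_0)\le2\int_0^\infty\frac{q(x)^2}{s\phi(x-A)}dx\le\frac{C\gamma k^24^{-k}}B\le Cn_04^{-k}\to0.$$

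For $r=1,2$ and $\theta>0$ we have $E\{(\theta+Z)^-\}^r\le2\phi(\theta)/\theta^{r+1}$. The lower bound on $\theta_j$ then gives $sE(Y^-)^r\le C\gamma/b^{r+1}$ under either $H_j$. Hence $c_j\le C\eta b\le b/2$ for small $\eta$, and $\tau_j^2\le C/N=o(b^2)$.

The atom at $A$ contributes at most $\gamma/(NA^2)=o(b)$ to $c_j$. So (3.6) gives $\delta\sim c_*\eta b$. By Lemma 2.1, along the subsequence every corrected MLE has worst-case probability at least $1/2-o(1)$ of an error exceeding $c\sqrt n$. $\square$

**Remark 3.1.** Let $n=1$, $n_0\to\infty$, and let all the means be equal. If $s/n_0\ge\kappa>0$, then (2.1) and the law of large numbers give $\Pr[t<\mu_0-\epsilon]\to1$ whenever $\kappa\Psi(\epsilon)>\epsilon$. So the uncorrected MLE requires $s=o(n_0)$. After correction, $s$ may be as large as $\exp\{o(\log^4n_0)\}$.

**Remark 3.2.** In a balanced design ($n_0=n$), condition (1.2) becomes $n\gg\log s/(\log\log s)^4$.

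## 4. The best rate of a corrected MLE

Throughout this section $s$ is large, and
$$\Omega=\sqrt{\log s},\qquad b=1/\Omega,\qquad\lambda=s^{-1/2}=e^{-\Omega^2/2}.$$
Both the optimal correction and the least favorable priors come from one approximate Wiener–Hopf factorization of the normal characteristic function.

Write $\hat h(\omega)=\int h(x)e^{i\omega x}dx$. Let $\mathcal A_+$ and $\mathcal A_-$ be the bounded continuous functions on the closed upper and lower half-planes that are analytic in the interior. A function in $\mathcal A_+$ that is $O(|z|^{-2})$ is the transform of a function supported in $[0,\infty)$. The same holds for $\mathcal A_-$ and $(-\infty,0]$.

For a real, compactly supported Lipschitz function $P$, let $P^*$ be its Hilbert transform. Then $P\pm iP^*\in\mathcal A_\pm$, with extension $\pm(i/\pi)\int P(y)(z-y)^{-1}dy$.

Take $P(\omega)=(\Omega^2-\omega^2)^+/4$. Fix an odd real $v\in C_c^\infty$ with $v(y)=y$ on $[-1,1]$. Define
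$$J_\pm(\omega)=\exp\Big\{\mp(P\pm iP^*)(\omega)\mp\frac i2(v\pm iv^*)(b\omega)\Big\}\in\mathcal A_\pm .$$
On the real line, $J_\pm(-\omega)=\overline{J_\pm(\omega)}$ and $|J_\pm|\asymp e^{\mp P}$. In particular $J_+(0)\asymp s^{-1/4}$. Since $J_-/J_+=\exp\{2P+iv(b\omega)\}$,
$$J_+(\omega)e^{ib\omega-\omega^2/2}=\lambda J_-(\omega),\qquad|\omega|\le\Omega.\tag{4.1}$$
By Morera's theorem, (4.1) continues $J_+$ analytically to the disc $|z|<\Omega$.

The following cancellation bound produces the factor $1/\log s$ in (1.3).

**Lemma 4.1.** *Let $a$ be continuously differentiable on $\{|y|\ge1\}$. Suppose that $\sup|a|+\int|a'|\le C4^{-j}$ on each set $\{2^j\le|y|\le2^{j+1}\}$, $j\ge0$. Then, uniformly in $s$ and $x\in\mathbb R$,*
$$\int_{|\omega|>\Omega}J_\pm(\omega)a(b\omega)e^{-i\omega x}d\omega=O(1).$$

*Proof.* For $|\omega|>\Omega$, $J_\pm$ equals $e^{-iP^*}$ times a fixed smooth function of $b\omega$ that has bounded variation. For $2^j\Omega<|\omega|\le2^{j+1}\Omega$,
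$$|P^{*\prime\prime}(\omega)|=\frac2\pi\int\frac{P(y)}{|\omega-y|^3}dy\ge c8^{-j},$$
because $\int P=\Omega^3/3$.

Van der Corput's lemma (Stein (1993, Chapter VIII, §1.2)) states that $|\int_Iae^{i\varphi}|\le C\kappa^{-1/2}(\sup_I|a|+\int_I|a'|)$ when $\varphi$ is real and $|\varphi''|\ge\kappa$ on the interval $I$. Thus block $j$ contributes $O(8^{j/2}4^{-j})$, which is summable. $\square$

**Lemma 4.2.** *There is a locally absolutely continuous real function $g$, constant on $(-\infty,0]$, such that $g$ and $f(x)=x^--g(x)$ satisfy*
$$\sup|g|\le\frac{Cs^{1/4}}{\log s},\qquad\sup_{\theta\ge-b}|Ef(\theta+Z)|\le\frac{Cs^{-1/4}}{\log s},\qquad\sup_\theta Ef'(\theta+Z)^2\le Cs^{1/2}.$$

*Proof.* Let $\Gamma$ be the real line with $[-1,1]$ replaced by the lower unit semicircle. Define
$$f(x)=-\frac1{2\pi J_+(0)}\int_\Gamma J_+(z)e^{-izx}\frac{dz}{z^2}.\tag{4.2}$$
This is real by symmetry. For $x\le0$, closing the contour upward gives $f(x)=f(0)-x$. Thus $g=x^--f$ is constant on $(-\infty,0]$.

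Let $x\ge0$. The maximum principle gives $|J_-|\le Cs^{1/4}$, so (4.1) gives $|J_+|\le CJ_+(0)$ on the semicircle. The three parts of $\Gamma$ contribute to (4.2) as follows.

- The semicircle contributes $O(1)$.
- The set $1\le|\omega|\le\Omega$ contributes at most $C\int_1^\Omega e^{\omega^2/4}\omega^{-2}d\omega\le Cs^{1/4}/\Omega^2$.
- The set $|\omega|>\Omega$ contributes $O(s^{1/4}/\Omega^2)$, by Lemma 4.1 with $a(y)=y^{-2}$.

This proves the first bound. On $(0,\infty)$, the semicircle contributes $O(1)$ to $f'$. By Plancherel's theorem the rest has $L^2$ norm $O(s^{1/4})$. This proves the third bound.

Finally, $Ef(\theta+Z)$ is given by (4.2) with $e^{-izx}$ replaced by $e^{-iz\theta-z^2/2}$. For $\theta\ge-b$, closing downward gives $\int_\Gamma J_-(z)e^{-iz(\theta+b)}z^{-2}dz=0$. Subtract $\lambda$ times this integral and use (4.1):
$$Ef(\theta+Z)=-\frac\lambda{2\pi J_+(0)}\int_{|\omega|>\Omega}\big\{J_+(\omega)e^{ib\omega+(\Omega^2-\omega^2)/2}-J_-(\omega)\big\}e^{-i\omega(\theta+b)}\frac{d\omega}{\omega^2}.$$
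The function $e^{iy+\Omega^2(1-y^2)/2}$ has uniformly bounded variation on $\{|y|\ge1\}$. By Lemma 4.1 the integral is $O(\Omega^{-2})$. $\square$

**Lemma 4.3.** *Put $\alpha(x)=b/(1+b^2x^2)$. There is a real function $h$, supported in $[b,\infty)$, with*
$$\int h=0,\qquad\int|h|\le C,\qquad\sup|h|\le Cb,\qquad\Big|\int\Psi h\Big|\asymp\frac{s^{-1/4}}{\log s},$$
*such that $q=\phi*h$ satisfies*
$$\int_0^\infty\frac{q^2}\alpha\le C\lambda^2,\qquad\Big|\int_{-\infty}^0q\Big|\le C\lambda b.\tag{4.3}$$

*Proof.* Fix an even real $\beta\in C_c^\infty$, supported in $\{1<|y|<2\}$, with $\int\beta=0$ and $\int\beta(y)y^{-2}dy\ne0$. Put $w_\pm=\beta\pm i\beta^*$. These functions are $O(|z|^{-3})$ at infinity, with derivatives $O(|z|^{-4})$. Both extend analytically to the unit disc, where $w_-=-w_+$. Also $w_+(0)=0$ and $w_+'(0)\ne0$. Define $h$ by
$$\hat h(\omega)=be^{ib\omega}J_+(\omega)w_+(b\omega).$$
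Then $h$ is real and supported in $[b,\infty)$.

The Hilbert transform is an $L^2$ isometry commuting with differentiation, so $\|P^{*\prime}\|_2^2=\|P'\|_2^2\le C\Omega^3$. Hence $\|\hat h\|_2^2\le Cb$ and $\|\hat h'\|_2^2\le C/b$. Plancherel's theorem gives $\int h^2/\alpha\le C$. Therefore $\int|h|\le C$, and $\int h=\hat h(0)=0$. The bound $\sup|h|\le Cb$ follows from $\int_{-\Omega}^\Omega e^{-P}\le C$ and Lemma 4.1 with $a=w_+$.

Define $r$ by
$$\hat r(\omega)=\hat q(\omega)+\lambda bJ_-(\omega)w_-(b\omega).$$
The added term is the transform of a function supported in $(-\infty,0]$, so $r=q$ on $(0,\infty)$. By (4.1), the continuous function $\hat r$ vanishes on $[-\Omega,\Omega]$. Outside that interval,
$$\hat r(\omega)=\lambda b\big\{J_+(\omega)e^{ib\omega+(\Omega^2-\omega^2)/2}w_+(b\omega)+J_-(\omega)w_-(b\omega)\big\},$$
and there $|J_\pm|\le C$. It follows that $|\hat r(\omega)|\le C\lambda b|b\omega|^{-3}$, $\|\hat r\|_2^2\le C\lambda^2b$ and $\|\hat r'\|_2^2\le C\lambda^2/b$. Thus $\int r^2/\alpha\le C\lambda^2$, which proves the first part of (4.3).

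The function $G(z)=\int_{-\infty}^0q(x)e^{izx}dx$ is entire, since $|q|\le C\phi$ on $(-\infty,0)$. For $\operatorname{Im}z<0$, the definition of $r$ gives
$$G(z)=-\lambda bJ_-(z)w_-(bz)+\frac1{2\pi i}\int_{|\omega|>\Omega}\frac{\hat r(\omega)}{z-\omega}d\omega .$$
Near $0$ the first term equals $bJ_+(z)e^{ibz-z^2/2}w_+(bz)$, and the identity extends analytically. Consequently
$$G(0)=O(\lambda b),\qquad G'(0)=b^2J_+(0)w_+'(0)+O(\lambda b^2).$$
Since $G'(0)=-i\int\Psi h$, the remaining assertions follow. $\square$

**Theorem 4.4.** *Fix $\rho>0$. For all sufficiently large $s$ and all $n_0\ge\rho sn$, (1.3) holds with constants depending only on $\rho$.*

*Proof.* In our units the asserted rate is $N^{-1/2}+s^{3/4}/(N\log s)$, and $N\ge\rho s$.

*Upper bound.* Take $f,g$ from Lemma 4.2. Put $S(u)=\sum_if(X_i-u)$, $\bar S(u)=ES(u)$ and $S_0=S-\bar S$. By (2.2), $T_g=X_0-S(t)/N$. By independence and Lemma 4.2,
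$$ES_0(u)^2\le Cs^{3/2}/\log^2s,\qquad ES_0'(u)^2\le Cs^{3/2}.$$

By (1.1), $t$ is a minimum of affine functions of the standardized observations, with gradients of norm $(N+|I|)^{-1/2}$. Put $\bar t=Et$. Gaussian concentration gives $\Pr[|t-\bar t|\ge y]\le2e^{-Ny^2/2}$. By the Cauchy–Schwarz inequality,
$$E|S_0(t)|\le E|S_0(\bar t)|+\int\big\{\Pr[|t-\bar t|\ge|u-\bar t|]\,ES_0'(u)^2\big\}^{1/2}du\le\frac{Cs^{3/4}}{\log s}+\frac{Cs^{3/4}}{\sqrt N}.$$

Recall that $t\le X_0$. On $\{X_0\le\mu_0+b\}$, Lemma 4.2 gives $|\bar S(t)|\le Cs^{3/4}/\log s$. The complement has probability at most $\exp\{-\rho s/(2\log s)\}$, and always $|\bar S(t)|\le Cs(s^{1/4}+|X_0-\mu_0|)$. Thus $E|S(t)|\le Cs^{3/4}/\log s$, which proves the upper bound.

*Lower bound.* Take $h,\alpha$ from Lemma 4.3 and a small fixed $\epsilon>0$. Let $H_0$ have density $\epsilon(|h|+\alpha)$ on $[b,\infty)$, with its remaining mass at the point $s$. Let $H_1=H_0+\epsilon h(\theta)d\theta$. Both are probability distributions. In the notation of Lemma 2.1,
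$$c_j\le C\epsilon b/\rho\le b/2,\qquad\tau_j^2\le C/N,\qquad\delta\asymp\frac{\epsilon s^{3/4}}{N\log s}.$$

The law $Q_0$ has an atom of mass at least $c\epsilon b$ at $0$, and density at least $c\epsilon\alpha$ on $(0,\infty)$. So (4.3) gives $s\chi^2(Q_1\|Q_0)\le C\epsilon$. Choose $\epsilon$ to make this at most $1/16$.

If $\delta\ge8(\tau_0+\tau_1)$, Lemma 2.1 bounds the risk below by $\delta/16$. Otherwise $\delta\le CN^{-1/2}$. In either case, (2.3) with $y=N^{-1/2}$ completes the proof. $\square$

**Remark 4.1.** Within the range $n_0\ge\rho sn$, a corrected MLE can attain the rate $n_0^{-1/2}$ of $\bar X_0$ uniformly if and only if $n_0\gtrsim ns^{3/2}/\log^2s$. The uncorrected MLE requires $n_0\gtrsim ns^2$. Indeed, (1.1) gives $X_0-t\ge R(X_0)/(N+s)$, so its bias is at least of order $s/N$ when all the means are equal.

## 5. Corrections of the Cohen–Sackrowitz estimator

Let $D_i=(X_i-X_0)^+$ and $D=(D_1,\dots,D_s)$. The CSE, in the form given by [CP] (2007) for unequal sample sizes, is
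$$\tilde\mu_0=X_0-\frac{R(X_0)}{N+s},\qquad\tilde\mu_i=\tilde\mu_0+D_i .$$
One of the two bias corrections of [CP] is a corrected MLE. The other is a function of $(\hat\mu_0,D)$, and part (c) below covers it.

**Theorem 5.1.**

*(a) Some function of $\tilde\mu$ is uniformly consistent for $\mu_0$ if and only if $n_0\to\infty$.*

*(b) Under the assumptions of Theorem 4.4, (1.3) also holds when $T$ ranges over possibly randomized functions of $\tilde\mu$.*

*(c) Under the same assumptions, the lower bound in (1.3) holds for possibly randomized functions of $(\hat\mu_0,D)$.*

*Proof.* With $g$ and $S$ as in the proof of Theorem 4.4, consider
$$\tilde T=\tilde\mu_0+\frac1{N+s}\sum_ig(D_i)=X_0-\frac{S(X_0)}{N+s}.$$
Here $X_0$ is independent of the process $S$. Conditioning on $X_0$ and using the bounds on $S_0$ and $\bar S$ above gives the upper bound in (b).

Necessity in (a) follows from (2.3). For sufficiency there are two cases. If $N<\sqrt{n_0}$, then $n>\sqrt{n_0}$, and we use $\tilde\mu_0$ itself:
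$$E|\tilde\mu_0-\mu_0|\le2N^{-1/2}+1=o(\sqrt n).$$
Otherwise use $\tilde T$, constructing $g$ with $m=\min(N,s)$ in place of $s$. The event $\{X_0-\mu_0\le(\log m)^{-1/2}\}$ has probability at least $1-(\log m)/m$. On it, Lemma 4.2 gives
$$E\big[|\tilde T-X_0|\,\big|\,X_0\big]\le C(m^{-1/4}+m^{1/4}s^{-1/2})\le Cm^{-1/4}.$$
Since $m\ge\min(\sqrt{n_0},s)\to\infty$, this proves (a).

For the lower bounds, take $H_j$ and $\delta$ from the proof of Theorem 4.4. By (2.3) we may assume that $\delta\sqrt N$ exceeds a large constant. Put $F_j(u)=(s/N)E(u-Y)^+$, where $Y\sim H_j*N(0,1)$. Then $F_j(0)=c_j$ and $0\le F_j'\le1/\rho$. By (4.3), $|F_1'-F_0'|\le Cs\lambda/N$ on $[0,b]$. Therefore
$$|F_1(u)-F_0(u)|\ge\delta/2,\qquad0\le u\le b.\tag{5.1}$$

For (b), let $V=\tilde\mu_0$ and $e_j=NF_j(b)/(N+s)$. For (c), let $V=\hat\mu_0$ and let $e_j$ solve $e_j=F_j(b-e_j)$. This solution lies in $[0,b]$ because $c_j\le b$. In both cases (5.1) gives $|e_1-e_0|\ge c\delta$.

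Under prior $j$, let $\mu_0=e_j+U$ with $U$ uniform on $[0,|e_1-e_0|/2]$. Let $\mu_i=\mu_0+\theta_i-b$, with the $\theta_i$ drawn independently from $H_j$. Put $\xi=X_0-\mu_0$ and $Y_i=X_i-\mu_0+b$. These variables are independent of $U$, and for fixed $u\in[0,b]$,
$$E\Big|\frac1N\sum_i(u+\xi-Y_i)^+-F_j(u)\Big|\le CN^{-1/2}.\tag{5.2}$$

For (b), $X_0-V=(N+s)^{-1}\sum_i(b+\xi-Y_i)^+$. For (c), by (2.1), $X_0-V$ is the root of
$$y\mapsto y-N^{-1}\sum_i(b+\xi-y-Y_i)^+,$$
a function with slope at least $1$. In either case $X_0-V$ is a function of $(\xi,Y)$, and (5.2) gives $E|X_0-V-e_j|\le CN^{-1/2}$.

Thus $V-U$ is a function of $(\xi,Y)$ with mean absolute value $O(N^{-1/2})$. As in Lemma 2.1, $(V,\xi,Y^+)$ is within $C/(\delta\sqrt N)$ of $(U,\xi,Y^+)$ in total variation. The laws of $(U,\xi,Y^+)$ under the two priors are within $1/4$.

Outside the event $\{\xi<-b\}$, whose probability tends to zero, $D_i=(Y_i^+-b-\xi)^+$. Hence the laws of $(V,D)$ under the two priors are within $1/2$, while the two ranges of $\mu_0$ are at least $c\delta$ apart. The risk is therefore at least a constant times $\delta$. $\square$

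**Remark 5.1.** Suppose $n_0\to\infty$ but (1.2) fails. Then $\mu_0$ can be recovered uniformly from the CSE vector but not from the MLE vector. For paired data the two vectors permit the same rate, $s^{-1/4}/\log s$. In that case no iteration of either correction of [CP] can have a worst-case error of smaller order.
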